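\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Asymptotics for Optimal Matching on the Boolean Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the expected Wasserstein distance between the uniform measure on $\{-1,1\}^n$ and the empirical measure of $N$ samples, for every $N$, up to an error $O(n^{-1/2})$. This uniform error is optimal. The formula closes the gaps in all four regimes considered in \cite{Feng}. For $n^2\le N\le e^{\lambda_0 n}$ we also find the next term, which comes from a parity obstruction.
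\end{abstract}

\maketitle

\section{Introduction}
Let $X_1,\dots,X_N$ be independent samples from a probability measure $\mu$ on a metric space, and let
\[
\mu_N=\frac1N\sum_{i=1}^N\delta_{X_i}.
\]
The optimal matching problem asks for the expected cost $\E[\W_1(\mu_N,\mu)]$ of transporting $\mu_N$ to $\mu$.

Most of the literature fixes the space and lets $N$ grow. On the unit square the order of magnitude was found in \cite{AKT}, and \cite{BL} gives a Fourier analytic proof. The exact constant for the quadratic cost was obtained in \cite{AST}. For higher dimensions and general measures, see \cite{DY,FG,WB}. Talagrand \cite{Tal} showed that if first $N$ and then the dimension tend to infinity, the cost is equivalent to the radius of a ball of volume $1/N$.

Feng \cite{Feng} proposed the Boolean cube as a model in which the sample size and the dimension grow together. From now on $\B=\{-1,1\}^n$, $d$ is the Hamming distance, $\mu$ is uniform, and
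\[
\W=\W_1(\mu_N,\mu),\qquad c=N2^{-n},\qquad H(x)=-x\log x-(1-x)\log(1-x).
\]
For $0<\lambda<\log 2$, let $r^*\in(0,\frac12)$ solve $H(r^*)=\log 2-\lambda$, and put $\theta=\log\frac{1-r^*}{r^*}$. The main theorem of \cite{Feng}, which to our knowledge gives the best bounds available, confines the limit points of four quantities to the following intervals.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l}
\text{sample size}&\text{quantity}&\text{interval}\\ \hline
N=n^\alpha,\ \alpha\ge2&(n/2-\E[\W])/\sqrt{n\log n}&[\sqrt{(\alpha-2)/4},\ \sqrt{(\alpha+1)/2}\,]\\
N=e^{\lambda n}&(\E[\W]-r^*n)/\log n&[-1/\theta,\ 3.5/\theta]\\
c\text{ fixed}&\E[\W]&[e^{-c},\ 1/\sqrt{2c}\,]\\
c\to\infty&\sqrt c\,\E[\W]&[1/\sqrt{2\pi},\ 1/\sqrt2\,]
\end{array}
\]

We prove one formula that holds for all sample sizes. Let $p_r=2^{-n}\sum_{j\le r}\binom nj$ be the measure of a ball of radius $r$, and define
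\[
\Psi(n,N)=\E\Big[\Big(1-\frac{\mathrm{Bin}(N,2^{-n})}{c}\Big)^+\Big]+\sum_{r=1}^n(1-p_r)^N .
\]
The first term is the expected total variation distance between $\mu_N$ and $\mu$. For $N\le 2^n$ we have $\Psi(n,N)=\sum_{r=0}^n(1-p_r)^N$, the mean distance from a point to its nearest sample.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for all $n\ge1$ and $N\ge1$,
\begin{equation}\label{main}
0\le \E[\W]-\Psi(n,N)\le \frac{C}{\sqrt n}\,\min\Big(1,\frac1{\sqrt c}\Big).
\end{equation}
The order $n^{-1/2}$ is attained at $N=3$.
\end{theorem}

In the regimes of the table we obtain the following.

\begin{theorem}\label{thm:regimes}
When $N=\lfloor n^\alpha\rfloor$ with $\alpha>0$, let $M_N$ be the expected maximum of $N$ independent standard Gaussian variables. Then
\begin{equation}\label{small}
\E[\W]=\frac n2-\frac{\sqrt n}{2}M_N+O(\log n).
\end{equation}

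When $N=\lfloor e^{\lambda n}\rfloor$ with $0<\lambda<\log2$, the difference $\E[\W]-\Psi(n,N)$ is exponentially small in $n$, and
\begin{equation}\label{inter}
\E[\W]=r^*n+\frac{\log n}{2\theta}+\frac{\log(2\pi(1-2r^*)^2)-2\gamma_E}{2\theta}+\Phi(a_n)+o(1).
\end{equation}
Here $\gamma_E$ is Euler's constant, and
\[
a_n=r^*n+\frac{\log(2\pi n(1-2r^*)^2)}{2\theta}-\frac12,\qquad
\Phi(a)=\sum_{k\in\mathbb Z\setminus\{0\}}\frac{\Gamma(1+2\pi ik/\theta)}{2\pi ik}\,e^{2\pi ika}.
\]

When $N=c2^n$ with $c\ge c_0>0$, where $c$ may depend on $n$, we have for every $A>0$
\begin{equation}\label{large}
\E[\W]=\big(1+O_{A,c_0}(n^{-A})\big)\,\frac{e^{-c}c^{\lfloor c\rfloor}}{\lfloor c\rfloor!}.
\end{equation}
\end{theorem}

Thus the four quantities in the table converge, and their limits are
\[
\sqrt{\frac\alpha2},\qquad \frac1{2\theta},\qquad \frac{e^{-c}c^{\lfloor c\rfloor}}{\lfloor c\rfloor!},\qquad \frac1{\sqrt{2\pi}}.
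\]
For example, the least $N$ with $\E[\W]\le\frac12$ is $(\log 2+o(1))2^n$. Theorem \ref{thm:main} also covers the sizes between these regimes: if $N\sim a2^n/n^k$ for an integer $k\ge1$, then $\E[\W]\to k+e^{-a/k!}$.

For small samples we can identify the error in \eqref{main}. Two sample points of opposite parity are never equidistant from a vertex, so mass cannot be exchanged between them for free. This produces the next term of the expansion. Put
\[
\kappa(n,N)=1-N2^{1-n}\sum_{r=0}^{n-1}\binom{n-1}{r}(1-p_r)^{N-1}.
\]

\begin{theorem}\label{thm:parity}
There is a universal $\lambda_0>0$ such that, as $n\to\infty$ with $n^2\le N\le e^{\lambda_0n}$,
\begin{equation}\label{parity}
\E[\W]=\Psi(n,N)+(1+o(1))\frac{\kappa(n,N)}{\sqrt{2\pi N}} .
\end{equation}
If in addition $\log N=o(n)$, then $\kappa(n,N)\sim\frac{2\log N}{3n}$.
\end{theorem}

The lower bound in \eqref{main} is elementary. It merges the classical nearest neighbour bound with the total variation bound used in \cite{Feng}. For $N\le2^n$, $\Psi$ is the distortion of a random binary code (see \cite{KV}), and its term $\log n/(2\theta)$ is the known redundancy of lossy source coding \cite{ZYW}. Our contribution is the upper bound: requiring every sample point to receive mass exactly $1/N$ costs almost nothing more. One reason is that Voronoi cells have nearly equal masses in high dimension. This is known in $\mathbb R^d$ \cite{AS,DGLW}, and Lemma \ref{lem:var} starts from the same kind of second moment formula. On the cube, a related result of \cite{JS} gives bijections with bounded Lipschitz constant onto random sets of density $\frac12$.

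Section 2 collects the tools and proves the lower bound. Sections 3, 4 and 5 prove the upper bound for large, small and intermediate $N$, together with \eqref{large}, \eqref{small} and \eqref{inter} respectively. Section 6 proves Theorem \ref{thm:parity} and treats the case $N=3$. Section 7 contains concluding remarks.

\section{Preliminary}
The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They are universal unless stated otherwise. We regard $\B$ as a group under the coordinatewise product, with identity $\mathbf 1$. We write $|x|=d(x,\mathbf 1)$, $\langle x,y\rangle=\sum_lx_ly_l=n-2d(x,y)$, and $x\sim y$ if $d(x,y)=1$. For the inequalities of Hoeffding, Rosenthal and Efron--Stein, see \cite{BLM}.

\subsection{Wasserstein distance}
For $R\in\mathbb R^{\B}$, let $\|R\|_1$ and $\|R\|_2$ be the norms for counting measure, and put
\[
\|R\|_*=\max\Big\{\sum_xf(x)R_x:\ f\text{ is $1$-Lipschitz},\ |f|\le n\Big\}\le n\|R\|_1 .
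\]
By Kantorovich duality \cite{Vil}, $\W_1(\nu,\nu')=\|\nu-\nu'\|_*$ for probability measures $\nu,\nu'$. Let $P_k$ denote averaging over spheres of radius $k$, a variant of the ball average in \cite{Feng}.

\begin{lemma}\label{lem:smooth}
Let $R\in\mathbb R^\B$ be a function of finitely many independent variables, with $\E[R]=0$. Let $R^{(j)}$ be obtained by resampling the $j$-th variable, and put $v=\sum_j\E\|R-R^{(j)}\|_1^2$. Then, for $k\le n$,
\[
\E\|P_kR\|_2^2\le v\binom nk^{-1},\qquad \E\|R\|_*\le k\,\E\|R\|_1+n\,(2^nv)^{1/2}\binom nk^{-1/2}.
\]
\end{lemma}
\begin{proof}
Since $\|P_k\delta_x\|_2^2=\binom nk^{-1}$, we have $\|P_k(R-R^{(j)})\|_2^2\le\binom nk^{-1}\|R-R^{(j)}\|_1^2$. The first bound follows from the Efron--Stein inequality in each coordinate. For $1$-Lipschitz $f$ we have $|f-P_kf|\le k$. Hence $\|R\|_*\le k\|R\|_1+n2^{n/2}\|P_kR\|_2$, which gives the second bound.
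\end{proof}

\subsection{Fourier transform and Hamming balls}
Let $\chi_S(x)=\prod_{l\in S}x_l$ and $\hat g(S)=\int g\chi_S\,d\mu$, and let $\chi=\chi_{[n]}$ be the parity. We use two forms of hypercontractivity \cite[Chapter 9]{OD}, with norms taken with respect to $\mu$:
\begin{equation}\label{hyper}
\sum_S\rho^{|S|}\hat g(S)^2\le\|g\|_{L^{1+\rho}}^2\quad(0\le\rho\le1),\qquad
\|g\|_{L^4}^4\le 9^{\deg g}\|g\|_{L^2}^4 .
\end{equation}

For $1\le r\le n/2$ and $x=r/n$ we have the standard bounds
\begin{equation}\label{ball}
p_r\ge\frac{e^{n(H(x)-\log2)}}{n+1},\qquad \frac1{n+1}\le\frac{p_{r-1}}{p_r}\le\frac r{n-r+1}.
\end{equation}
If $x$ stays away from $0$ and $(\frac12-x)\sqrt n\to\infty$, then comparison with a geometric series (see \cite{Bah}) and Stirling's formula give
\begin{equation}\label{tail}
p_r\sim\frac{1-x}{1-2x}\,2^{-n}\binom nr\sim\frac1{1-2x}\sqrt{\frac{1-x}{2\pi nx}}\;e^{n(H(x)-\log2)}.
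\end{equation}

We need balls of every measure $s\in[0,1]$. With $p_{-1}=0$ and $U$ uniform on $[0,1]$, define
\[
\rk(z,U)=p_{|z|-1}+U(p_{|z|}-p_{|z|-1}),\qquad b_s(z)=\PP(\rk(z,U)\le s).
\]
If $z$ is uniform on $\B$, the rank $\rk(z,U)$ is uniform on $[0,1]$, so $\int b_s\,d\mu=s$. For $p_{r-1}\le s\le p_r$, the function $b_s$ is a convex combination of the indicators of the balls of radii $r-1$ and $r$ about $\mathbf 1$. Write $\hat b_s(k)$ for the common value of $\hat b_s(S)$ when $|S|=k$, and set
\[
Q(s)=\sum_S\hat b_s(S)^4=\int b_s(x)b_s(y)b_s(z)b_s(xyz)\,d\mu^{\otimes3},\qquad
G(s)=\sum_{k=1}^n\binom nk^{1/2}\hat b_s(k)^2 .
\]
The function $Q$ is increasing, and
\begin{equation}\label{QG}
Q(s)-s^4=\sum_{k=1}^n\binom nk\hat b_s(k)^4\le G(s)^2 .
\end{equation}

\subsection{Voronoi cells}
Let $u(x)=\min_id(x,X_i)$, and let $I(x)$ be the set of indices attaining the minimum. Define
\[
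v_i(x)=\frac{\I(i\in I(x))}{|I(x)|},\qquad V_i=\int v_i\,d\mu,\qquad \eps_i=NV_i-1,\qquad D=\int u\,d\mu .
\]
Then $\sum_i\eps_i=0$ and $\E[\eps_i]=0$. For $N\le2^n$ we have $\E[D]=\Psi(n,N)$. Sending each $x$ to its nearest sample points shows that
\begin{equation}\label{nn}
\W\le D+\Big\|\frac1N\sum_i\eps_i\delta_{X_i}\Big\|_* .
\end{equation}

\begin{lemma}\label{lem:var}
For $N\ge3$,
\[
\E[\eps_1^2]\le N^4\int_0^1(1-s)^{N-3}Q(s)\,ds\qquad\text{and}\qquad
\E[\eps_1^2]\le N^4\int_0^1(1-s)^{N-3}G(s)^2\,ds .
\]
\end{lemma}
\begin{proof}
By translation invariance we may take $X_1=\mathbf 1$. With independent marks $U_j$, the number $v_1(x)$ is the probability that the first of the ranks $\rk(xX_j,U_j)$ is the smallest. Let $x,y,U,U'$ be independent and uniform, and put
\[
s=\rk(x,U),\quad t=\rk(y,U'),\quad \omega=\int b_s(xz)b_t(yz)\,d\mu(z),\quad \Lambda=(1-s)(1-t),\quad\Delta=\omega-st .
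\]
Integrating out $X_2,\dots,X_N$ gives
\[
\Var(V_1)=\E\big[(\Lambda+\Delta)^{N-1}-\Lambda^{N-1}\big].
\]
Both $\Lambda$ and $\Lambda+\Delta$ lie in $[0,1-s\vee t]$, and $\Delta\le\omega$. So the integrand is at most
\[
N\omega(1-s\vee t)^{N-2}\le N^2\int_0^1(1-\tau)^{N-3}\,\I(s,t\le\tau)\int b_\tau(xz)b_\tau(yz)\,d\mu(z)\,d\tau .
\]
Since $\PP(s,t\le\tau\mid x,y)=b_\tau(x)b_\tau(y)$, taking expectations proves the first bound.

For the second bound, Taylor's formula gives
\begin{equation}\label{taylor}
\Var(V_1)\le(N-1)\E[\Lambda^{N-2}\Delta]+\tfrac12N^2\,\E[\Delta^2(1-s\vee t)^{N-3}].
\end{equation}
We have $\Delta=\sum_{S\ne\emptyset}\hat b_s(S)\hat b_t(S)\chi_S(x)\chi_S(y)$ and $\E[\I(s\le\tau)\chi_S(x)]=\hat b_\tau(S)$. Integration by parts and the Cauchy--Schwarz inequality therefore yield
\begin{align*}
\E[\Lambda^{N-2}\Delta]&=\sum_{S\neq\emptyset}\Big(\int_0^1(1-\tau)^{N-2}\,\hat b_\tau(S)\,\partial_\tau\hat b_\tau(S)\,d\tau\Big)^2\\
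&=\sum_{S\neq\emptyset}\Big(\frac{N-2}2\int_0^1(1-\tau)^{N-3}\hat b_\tau(S)^2d\tau\Big)^2
\le\frac N4\int_0^1(1-\tau)^{N-3}G(\tau)^2d\tau,
\end{align*}
where we used \eqref{QG}. Next let $K_k=\sum_{|S|=k}\chi_S$ and $h_s=\sum_{k\ge1}\hat b_s(k)^2|K_k|$. Then $\|h_s\|_{L^2}\le G(s)$ and $\Delta^2\le\frac12(h_s(xy)^2+h_t(xy)^2)$. The product $xy$ is uniform, and it is independent of each of $s$ and $t$ separately. Hence the last expectation in \eqref{taylor} is at most $\int_0^1(1-s)^{N-3}G(s)^2ds$.
\end{proof}

We will apply this lemma together with $\int_0^1(1-s)^{N-3}s^a\,ds\le CN^{-a-1}$ for $0\le a\le4$.

\subsection{Total variation distance and the lower bound}
The function $f(x)=\max\{u(x),\I(\mu_N(x)<\mu(x))\}$ is $1$-Lipschitz. Hence
\[
\W\ge\int f\,d(\mu-\mu_N)=\TV(\mu_N,\mu)+\int(u-1)^+d\mu .
\]
Since $\PP(u(x)>r)=(1-p_r)^N$, the right side has mean $\Psi(n,N)$. This is the lower bound in \eqref{main}.

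We also have $\E[\W]\le n\,\E[\TV(\mu_N,\mu)]\le n\min(1,c^{-1/2})$. So the upper bound in \eqref{main} holds for bounded $n$, and from now on we assume that $n$ is large.

\section{For (very) large size $N$}
In this section $c\ge n^{-1/2}$. We show that almost all of the excess mass can be moved along single edges.

Replace $N$ by an independent Poisson variable $N'$ of mean $N$. The numbers $Y_x$ of samples at the vertices become independent Poisson variables of mean $c$. A telescoping sum and Stirling's formula give
\[
m:=\E[(Y_x-c)^+]=\E[(Y_x-c)^-]=c\,\frac{e^{-c}c^{\lfloor c\rfloor}}{\lfloor c\rfloor!}\asymp\min(c,\sqrt c).
\]
Put $\xi_x=(Y_x-c)/m$. Since $\E|N'-N|\le\sqrt N$,
\begin{equation}\label{poisson}
\Big|\E[\W]-\frac mc\,2^{-n}\E\|\xi\|_*\Big|\le\frac n{\sqrt N},\qquad
\Big|\E[\TV(\mu_N,\mu)]-\frac mc\Big|\le\frac1{\sqrt N}.
\end{equation}
Both errors are exponentially small in $n$ relative to $m/c$. Note also that
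\[
\E[\xi_x^\pm]=1,\qquad \E[(\xi_x^-)^2]\le C,\qquad \beta:=\Var(\xi_x)/n\le Cn^{-1/2}.
\]

Each vertex with a deficit draws from its neighbours in proportion to their excess. For ordered pairs $x\sim y$, let
\[
\Sigma_y=\sum_{z\sim y}\xi_z^+,\qquad J_{xy}=\frac{\xi_x^+\xi_y^-}{\Sigma_y\vee\frac n2},\qquad R=\xi-\sum_{x\sim y}J_{xy}(\delta_x-\delta_y).
\]
Then $\sum_xJ_{xy}\le\xi_y^-$, so $\|\xi\|_*\le\sum_y\xi_y^-+\|R\|_*$. The remainder is
\begin{equation}\label{R}
R_x=\xi_x^+(1-\eta_x)-\xi_x^-\Big(1-\frac{\Sigma_x}{\Sigma_x\vee\frac n2}\Big),\qquad \eta_x=\sum_{y\sim x}\frac{\xi_y^-}{\Sigma_y\vee\frac n2}.
\end{equation}
Its law is translation invariant and $\sum_xR_x=\sum_x\xi_x$, so $\E[R]=0$.

The map $a\mapsto a/(\|a\|_1\vee\frac n2)$ is $\frac4n$-Lipschitz in $\ell^1$. Replacing $\xi_x$ by $\xi_x'$ therefore changes $R$ in $\ell^1$ by at most $C|\xi_x-\xi_x'|(1+\frac1n\sum_{y\sim x}\xi_y^-)$. Thus Lemma \ref{lem:smooth} applies with
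\begin{equation}\label{v}
v\le C2^n\Var(\xi_x)\le C2^n\sqrt n .
\end{equation}

\begin{lemma}\label{lem:dense}
If $c\ge n^{-1/2}$, then $2^{-n}\E\|\xi\|_*\le1+Cn^{-1/2}$.
\end{lemma}
\begin{proof}
By \eqref{v} and Lemma \ref{lem:smooth} with $k=4$, it suffices to prove $\E|R_x|\le Cn^{-1/2}$. The second term of $R_x$ in \eqref{R} has mean absolute value at most $\PP(\Sigma_x<\frac n2)\le4\beta$.

For the first term, condition on $\xi_x$. The function $\varphi(t)=1/(t\vee\frac12)$ is $4$-Lipschitz and satisfies $|\varphi(t)-2+t|\le2(t-1)^2$ for $t\ge0$. For any $y\sim x$ we have $\E[\eta_x\mid\xi_x]=\E[\varphi(\Sigma_y/n)\mid\xi_x]$. Replacing the summand $\xi_x^+$ of $\Sigma_y$ by its mean $1$, we get
\[
\big|\E[\eta_x\mid\xi_x]-1\big|\le\frac4n|\xi_x^+-1|+2\beta .
\]
Given $\xi_x$, the variable $\eta_x$ depends only on the sites at distance $1$ or $2$ from $x$. Resampling a neighbour $y$ changes it by at most $\frac2n|\xi_y^--\xi_y'^-|$. A site $z$ at distance $2$ is adjacent to two neighbours $y,y'$ of $x$, and resampling it changes $\eta_x$ by at most $4n^{-2}(\xi_y^-+\xi_{y'}^-)|\xi_z-\xi_z'|$. By the Efron--Stein inequality, $\Var(\eta_x\mid\xi_x)\le C(1+\beta)/n$. Finally $\E[\xi_x^+|\xi_x^+-1|]\le n\beta$. Altogether $\E|R_x|\le C(\beta+n^{-1/2})$.
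\end{proof}

By \eqref{poisson} and $\Psi\ge\E[\TV(\mu_N,\mu)]$, this proves \eqref{main} for $c\ge n^{-1/2}$. When $c$ is bounded below, the remainder can be absorbed by rerouting the flow $J$. We argue on the dual side, with a path counting argument in the manner of \cite{DS}.

\begin{lemma}\label{lem:allorders}
If $c\ge c_0$, then $2^{-n}\E\|\xi\|_*\le1+O_{A,c_0}(n^{-A})$ for every $A>0$.
\end{lemma}
\begin{proof}
Constants in this proof depend on $A$ and $c_0$. Each moment of $\xi_x$, and hence of $R_x$, is bounded. By the Paley--Zygmund inequality, $\PP(\xi_x\ge\frac12)$ and $\PP(\xi_x\le-\frac12)$ are at least some constant $\delta>0$.

Fix an even $k\ge2A+2$. Let $f$ be $1$-Lipschitz with $|f|\le n$. Put $s_{xy}=1-f(x)+f(y)\ge0$ for $x\sim y$, and $\mathcal S=\sum_{x\sim y}J_{xy}s_{xy}$. Then
\begin{equation}\label{slack1}
\sum_x\xi_xf(x)\le\sum_y\xi_y^--\mathcal S+\sum_xR_xf(x),
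\end{equation}
and the last sum equals
\begin{equation}\label{three}
\binom nk^{-1}\!\!\sum_{d(x,y)=k}\!\!R_x\xi_y^+(f(x)-f(y))+\sum_xR_xf(x)(1-P_k\xi^+(x))+\sum_y\xi_y^+f(y)P_kR(y).
\end{equation}
The second and third sums total at most $n\|R\|_2\|1-P_k\xi^+\|_2+n\|\xi^+\|_2\|P_kR\|_2$. By \eqref{v} and Lemma \ref{lem:smooth}, with $\Var(\xi_x)\le C$, this has mean $O(2^nn^{1-k/2})=O(2^nn^{-A})$.

Let $d(x,y)=k$. Choose a geodesic $x=z_0,\dots,z_k=y$ and a coordinate $l$ in which $x$ and $y$ agree, and let $z^l$ be $z$ with that coordinate flipped. We call the path $x,z_0^l,\dots,z_k^l,y$ a \emph{detour}. It is \emph{open} if $(-1)^j\xi_{z_j^l}\le-\frac12$ for all $j$. The pair $(x,y)$ is \emph{good} if
\begin{itemize}
\item a fraction at least $\delta^{k+1}/2$ of its detours are open, and
\item every $z$ with $d(x,z)\le k+1$ satisfies $|\xi_z|\le n^{0.1}$ and $|\sum_{z'\sim z}\xi_{z'}^\pm-n|\le n^{0.6}$.
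\end{itemize}
The $n-k$ detours along a given geodesic have disjoint interiors, so they are open independently. By the inequalities of Hoeffding and Rosenthal and a union bound, the probability that a pair is not good is smaller than any power of $n$. Hence the contribution of such pairs to \eqref{three} is bounded, uniformly in $f$, by a variable of mean $O(2^nn^{-A})$.

Let $(x,y)$ be good. By \eqref{R}, $|R_x|\le Cn^{-0.4}\xi_x^+$, so we may assume $\xi_x,\xi_y>0$. The sign of $\xi$ then alternates along an open detour. Orient each of its $k+2$ edges $e$ from the positive end to the negative end. Then $f(x)-f(y)$ is an alternating sum of the $s_e$, and
\[
J_e\ge\frac{\min(\xi_x,\xi_y,\frac12)}{4n}\ge\frac{\xi_x\xi_y}{8n^{1.2}} .
\]
Therefore $|R_x|\xi_y^+|f(x)-f(y)|\le Cn^{0.8}\sum_eJ_es_e$. At the cost of a constant, we may average this over all detours from $x$ to $y$, counting each edge with both orientations. Now average over $y$ and sum over $x$. By symmetry, every edge of the cube receives weight $2(k+2)/n$. So the good pairs contribute at most $Cn^{-0.2}\mathcal S\le\mathcal S$ to \eqref{three}. Insert this in \eqref{slack1}, maximize over $f$, and take expectations.
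\end{proof}

\begin{proof}[Proof of \eqref{large}]
Combine Lemma \ref{lem:allorders} with \eqref{poisson} and $\W\ge\TV(\mu_N,\mu)$.
\end{proof}

\section{For small size $N$}
If $N\le2$, then all $\eps_i$ vanish by symmetry and $\W=D$. In this section $3\le N\le e^{\lambda_0n}$, where $\lambda_0>0$ is a sufficiently small universal constant.

\begin{lemma}\label{lem:G}
We have
\[
\E[\eps_1^2]\le N^4\int_0^1(1-s)^{N-3}G(s)^2\,ds\le Cn^{-1}N^{-0.9}.
\]
\end{lemma}
\begin{proof}
Let $\rho=1/40$. For $1\le k\le n/2$ we have
\[
\binom nk^{-1/2}\le n^{-1/2}\rho^{k-1}+2^{-\rho^2n/8}.
\]
Indeed, $\binom nk\ge(n/k)^k$, which is at least $n\rho^{-2(k-1)}$ if $k\le\rho^2n/4$, and at least $2^{\rho^2n/4}$ otherwise. By \eqref{hyper}, Parseval's identity and $0\le b_s\le1$, the terms of $G(s)$ with $k\le n/2$ sum to at most $Cn^{-1/2}s^{2/(1+\rho)}+e^{-\gamma n}s$. The same argument applied to $\chi b_s$ handles $n/2<k<n$.

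The indicator of the ball of radius $r$ has Fourier coefficient $2^{-n}\binom{n-1}r$ at $\{1\}$ and $(-1)^r2^{-n}\binom{n-1}r$ at $[n]$. Hence $|\hat b_s(n)|\le\hat b_s(1)$, and the term $k=n$ is at most the term $k=1$. Thus
\[
G(s)^2\le C\big(n^{-1}s^{3.9}+e^{-\gamma n}s^2\big).
\]
Integration gives the bound $C(n^{-1}N^{-0.9}+Ne^{-\gamma n})$. The second term is negligible if $\lambda_0$ is small.
\end{proof}

The bound \eqref{nn} is too wasteful here, because it moves the surplus of a cell over a distance of order $n$. We use instead the vertices that are almost tied between two sample points. For $i\ne j$ and $k\ge0$, let
\[
T_{ij}^k=\{x:\ d(x,X_i)+k=d(x,X_j)<d(x,X_l)\text{ for all }l\ne i,j\}.
\]
Let $\delta=10^{-3}$, and let $\Omega$ be the event that $|\langle X_i,X_j\rangle|\le\delta n$ for all $i\ne j$. By Hoeffding's inequality, $\PP(\Omega^c)\le N^2e^{-\delta^2n/2}$.

\begin{lemma}\label{lem:ties}
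On $\Omega$, we have $\mu(T_{ij}^k)\ge\gamma n^{-1/2}N^{-2.05}$ whenever $i\neq j$, $0\le k\le\sqrt n$ and $k\equiv d(X_i,X_j)\pmod 2$.
\end{lemma}
\begin{proof}
Fix the sample and let $x$ be uniform. Put $Y=\frac12\langle x,X_i+X_j\rangle$ and $Y'=\frac12\langle x,X_i-X_j\rangle$. These are independent sums of $n_1$ and $n-n_1$ random signs, where $n-n_1=d(X_i,X_j)$ and $|n_1-\frac n2|\le\frac{\delta n}2$. Moreover $Y'=d(x,X_j)-d(x,X_i)$.

Let $B=\{Y\ge a,\ Y'=k\}$, where $a\ge0$ and $a/n$ is less than a small constant. Stirling's formula, summed over the values of $Y$ in $[a,a+\sqrt n]$, gives
\[
\mu(B)\ge\gamma n^{-1/2}\exp\Big(-\frac{(1+\delta)a^2}{2n_1}\Big).
\]
A point of $B\setminus T_{ij}^k$ lies in $B_l=B\cap\{\langle x,X_l\rangle\ge a-k\}$ for some $l\ne i,j$. Let $y=\frac a{2n_1}(X_i+X_j)+\frac anX_l\in\mathbb R^n$. Then
\[
\langle x,y\rangle\ge\frac{a^2}{n_1}+\frac{a^2}n-\frac a{\sqrt n}\quad\text{on }B_l,\qquad
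\langle y,y\rangle\le\frac{(1+2\delta)a^2}{n_1}+\frac{a^2}n .
\]
Under the product measure proportional to $e^{\langle x,y\rangle}$, the variable $Y'$ is a sum of at least $n/3$ independent signs with means at most $\tanh(a/n)$ in absolute value. By Fourier inversion, its atoms have mass at most $Cn^{-1/2}$. Since $\int e^{\langle x,y\rangle}d\mu\le e^{\langle y,y\rangle/2}$, we obtain
\[
\mu(B_l)\le Cn^{-1/2}\exp\Big(-\frac{(1-2\delta)a^2}{2n_1}-\frac{a^2}{2n}+\frac a{\sqrt n}\Big)
\le C_1\,\mu(B)\exp\Big(-\frac{(1-10\delta)a^2}{2n}\Big)
\]
for a constant $C_1\ge1$. Take $a^2=2n\log(2C_1N)/(1-10\delta)$, which is allowed if $\lambda_0$ is small. Then $\mu(T_{ij}^k)\ge\mu(B)/2$. The lemma follows because $\frac{2(1+\delta)}{(1-\delta)(1-10\delta)}<2.05$.
\end{proof}

Let $I_\pm=\{i:\chi(X_i)=\pm1\}$, and define the \emph{parity imbalance}
\[
\Pi=\frac1N\sum_{i\in I_+}\eps_i=-\frac1N\sum_{i\in I_-}\eps_i .
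\]
The next proof uses the boundaries between cells to make the dual problem strongly concave, a familiar idea in semi-discrete transport \cite{KMT}. On the cube there is one exceptional direction, given by parity.

\begin{lemma}\label{lem:dual}
We always have $\W\ge D+|\Pi|$, and
\[
\E\big[\W-D-|\Pi|\big]\le Cn^{-1/2}N^{-0.8}.
\]
\end{lemma}
\begin{proof}
For $w\in\mathbb Z^N$, let $f_w(x)=\min_i(d(x,X_i)+w_i)$ and $F(w)=\int f_w\,d\mu-\frac1N\sum_iw_i$. Since $f_w$ is $1$-Lipschitz and $f_w(X_i)\le w_i$, we have $F(w)\le\W$. Points of opposite parity are never tied, so $F(\pm\I_{I_+})=D\pm\Pi$. This proves the first claim.

A $1$-Lipschitz function $f$ is the average over $t\in[0,1)$ of the $1$-Lipschitz functions $\lfloor f+t\rfloor$. So some integer-valued $1$-Lipschitz $f$ satisfies $\int f\,d(\mu-\mu_N)=\W$. Take $w_i=f(X_i)$. Then $f_w\ge f$, and hence $F(w)=\W$.

Lowering $w_i$ by $1$ cannot increase $F$. Therefore the set where $i$ attains the minimum in $f_w$ has measure at least $1/N$. On this set $d(x,X_j)-d(x,X_i)\ge w_i-w_j$, and the left side is a sum of at most $n$ random signs. Hoeffding's inequality gives
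\begin{equation}\label{osc}
|w_i-w_j|\le\sqrt{2n\log N}.
\end{equation}

Now write
\begin{equation}\label{slack2}
\W=D+\frac1N\sum_i\eps_iw_i-\mathcal S,\qquad \mathcal S=\int\Big(u+\sum_iv_iw_i-f_w\Big)d\mu .
\end{equation}
The integrand is nonnegative. It is at least $(w_i-w_j-k)^+$ on $T_{ij}^k$ for $k\ge1$, and at least $|w_i-w_j|/2$ on $T_{ij}^0$. These sets are disjoint, except that $T_{ij}^0=T_{ji}^0$. Put $g_{ij}=|w_i-w_j|$ if $X_i$ and $X_j$ have the same parity, and $g_{ij}=(|w_i-w_j|-1)^+$ otherwise. Let
\[
\mathcal G^2=\frac1{N^2}\sum_{i,j}g_{ij}^2,\qquad\mathcal E^2=\frac1N\sum_i\eps_i^2 .
\]
Summing Lemma \ref{lem:ties} over $k$ and using \eqref{osc}, we find that on $\Omega$
\begin{equation}\label{coercive}
\mathcal S\ge\gamma n^{-1/2}N^{-2.05}\sum_{i,j}g_{ij}\min(g_{ij},\sqrt n)\ge h\,\mathcal G^2,\qquad h=\gamma n^{-1/2}N^{-0.1}.
\end{equation}

It remains to bound the linear term in \eqref{slack2}. Since $\sum_i\eps_i=0$, we always have
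\[
\frac1N\sum_i\eps_iw_i=\frac1{N^2}\sum_{i,j}\eps_i(w_i-w_j)\le\mathcal E+\mathcal E\mathcal G .
\]
Let $\Omega'$ be the event that $|I_+|,|I_-|\ge N/4$, which fails with probability at most $2e^{-N/8}$. On $\Omega'$, let $\bar w_\pm$ be the average of $w$ over $I_\pm$. Then $|w_i-\bar w_\pm|\le\frac4N\sum_jg_{ij}$ for $i\in I_\pm$, and $|\bar w_+-\bar w_-|\le1+8\mathcal G$. As $|\Pi|\le\mathcal E$,
\[
\frac1N\sum_i\eps_iw_i\le\Pi(\bar w_+-\bar w_-)+4\mathcal E\mathcal G\le|\Pi|+12\,\mathcal E\mathcal G .
\]
Combining these bounds with \eqref{coercive} and $12\mathcal E\mathcal G-h\mathcal G^2\le36\mathcal E^2/h$, we get
\[
\W-D-|\Pi|\le36\,\mathcal E^2/h+\mathcal E\,\I(\Omega'^c)+n\,\I(\Omega^c).
\]
Take expectations, using $\E[\mathcal E^2]\le Cn^{-1}N^{-0.9}$ from Lemma \ref{lem:G} and the Cauchy--Schwarz inequality for the middle term. The last term is negligible if $\lambda_0$ is small.
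\end{proof}

Since $\E|\Pi|\le\E[\eps_1^2]^{1/2}$, Lemmas \ref{lem:G} and \ref{lem:dual} give
\begin{equation}\label{smallerr}
\E[\W]-\Psi(n,N)\le Cn^{-1/2}N^{-0.45}\qquad(N\le e^{\lambda_0n}).
\end{equation}
This proves \eqref{main} in the present range.

\begin{proof}[Proof of \eqref{small}]
We have $\Psi(n,N)=\E[\min_{i\le N}B_i]$ for independent $B_i\sim\mathrm{Bin}(n,\frac12)$. Tusn\'ady's inequality (see \cite{CP}) couples each $B_i$ with a standard Gaussian variable $Z_i$ so that $|B_i-\frac n2-\frac{\sqrt n}2Z_i|\le1+Z_i^2/8$. Since $\E[\max_iZ_i^2]=O(\log N)$, formula \eqref{small} follows from \eqref{smallerr}. The limit $\sqrt{\alpha/2}$ then follows from $M_N\sim\sqrt{2\log N}$.
\end{proof}

\section{For intermediate size $N$}
It remains to treat $e^{\lambda_0n}\le N\le2^n/\sqrt n$. In this range the cells are balanced enough for \eqref{nn} to suffice.

\begin{lemma}\label{lem:Q}
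In this range, $\E[\eps_1^2]\le Ce^{-\gamma n}+C\min(c^{1/2},\,c^3+n^{-1})$.
\end{lemma}
\begin{proof}
We use the first bound of Lemma \ref{lem:var}. Since $Q\le1$, the values $s>N^{-1/2}$ contribute at most $N^4e^{-(N-3)/\sqrt N}\le Ce^{-n}$. For $s\le N^{-1/2}$, put $L=2^ns$. The lemma follows by integration once we show that
\begin{equation}\label{Qbound}
Q(s)\le Ce^{-\gamma n}s^3+C2^{-3n}\min\big(L^{5/2},\,1+L^3/n\big).
\end{equation}
Choose $r$ with $p_{r-1}<s\le p_r$.

Suppose first that $r\le n/100$. Identifying subsets of $[n]$ with points of $\B$, the function $S\mapsto2^n\hat b_s(S)$ has degree at most $r$, and its Fourier coefficients are the numbers $b_s(z)$. By \eqref{hyper},
\[
2^{3n}Q(s)\le9^r\Big(\sum_zb_s(z)^2\Big)^2\le9^rL^2 .
\]
If $r=0$, the middle expression is $L^4$ with $L\le1$, and \eqref{Qbound} holds. If $r\ge1$, then $L\ge\binom n{r-1}\ge100^{r-1}$, so $9^rL^2\le9L^{5/2}$. For $r\ge3$ this is at most $CL^3/n$, because $L\ge\binom n2$. For $r=2$ we have $81L^2\le81L^3/n$. For $r=1$ we have $L\le n+1$ and $\sum_zb_s(z)^2\le1+L^2/n$, which gives the bound $C(1+L^3/n)$.

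Suppose now that $r>n/100$. Since $p_{r-1}<e^{-\lambda_0n/2}$, \eqref{ball} shows that $\rho=1-2r/n$ lies in a fixed compact subset of $(0,1)$. Let $\nu$ be the product measure on $\B$ whose coordinates have mean $\rho$. For $|z|\le r$ we have $\nu(z)\ge e^{-nH(r/n)}$, so $\mu(z)\le(n+1)^2s\,\nu(z)$ by \eqref{ball}. Under $\nu^{\otimes3}$ the coordinates of $xyz$ are independent with mean $\rho^3$. By Hoeffding's inequality,
\[
Q(s)\le(n+1)^6s^3\,\nu^{\otimes3}(|xyz|\le r)\le(n+1)^6s^3e^{-n(\rho-\rho^3)^2/2}.
\]
This proves \eqref{Qbound}.
\end{proof}

\begin{proof}[End of the proof of \eqref{main}]
Let $R=\frac1N\sum_i\eps_i\delta_{X_i}$, so that $\E\|R\|_1\le\E[\eps_1^2]^{1/2}$. By \eqref{nn} and Lemma \ref{lem:Q},
\begin{equation}\label{intererr}
\E[\W]-\Psi(n,N)\le\E\|R\|_*\le Cn\big(e^{-\gamma n}+c^{1/4}\big).
\end{equation}
This suffices if $c\le n^{-6}$.

If $n^{-6}\le c\le n^{-1/2}$, Lemma \ref{lem:Q} gives $\E[\eps_1^2]\le C/n$. We have $\E[R]=0$ by translation invariance. Deleting $X_j$ increases the other cell masses, by $V_j$ in total. Resampling $X_j$ therefore changes $R$ in $\ell^1$ by at most $2V_j+2V_j'+2/N$, where $V_j'$ is the mass of the new cell. Thus Lemma \ref{lem:smooth} applies with $v\le C/N$. Taking $k=9$, we obtain
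\[
\E\|R\|_*\le Cn^{-1/2}+Cn^{-7/2}c^{-1/2}\le Cn^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \eqref{inter}]
By \eqref{smallerr} and \eqref{intererr}, $\E[\W]-\Psi(n,N)$ is exponentially small. It remains to expand $\Psi$. Since $H'(r^*)=\theta$, \eqref{tail} gives $Np_r\sim e^{\theta(r-a_n)}$ when $r-a_n$ is bounded.

Fix $r'\in(r^*,\frac12)$. By \eqref{ball}, $Np_r$ decays at least geometrically as $r$ decreases from $a_n$, and grows at least geometrically as $r$ increases from $a_n$ to $r'n$. The terms of $\Psi$ with $r\ge r'n$ sum to $o(1)$. Since $1-Np_r\le(1-p_r)^N\le e^{-Np_r}$, dominated convergence gives
\[
\Psi(n,N)=\sum_{r\ge0}\exp\big(-e^{\theta(r-a_n)}\big)+o(1)=\E\big\lceil a_n+\theta^{-1}\log\tau\big\rceil+o(1),
\]
where $\tau$ is a standard exponential variable. For non-integer $y$ we have
\[
\lceil y\rceil=y+\frac12+\sum_{k\ne0}\frac{e^{2\pi iky}}{2\pi ik},
\]
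with uniformly bounded symmetric partial sums. Now use $\E[\log\tau]=-\gamma_E$ and $\E[\tau^{it}]=\Gamma(1+it)$.
\end{proof}

\section{Finer properties of the matching problem}

\subsection{The parity term}
Throughout this subsection $n^2\le N\le e^{\lambda_0n}$. Let $\ell_r=2^{1-n}\binom{n-1}r$ and $q_r=\sum_{j\le r}\ell_j$, with $q_{-1}=0$.

\begin{lemma}\label{lem:kappa}
We have $\kappa(n,N)\ge\gamma n^{-1}\log N$. If $\log N=o(n)$, then $\kappa(n,N)\sim\frac{2\log N}{3n}$.
\end{lemma}
\begin{proof}
By Pascal's rule, $p_r=\frac12(q_{r-1}+q_r)$. So $\kappa$ is the error of the midpoint rule for $\int_0^1N(1-s)^{N-1}ds=1$ on the grid $\{q_r\}$. Integrating by parts twice and putting $t=Ns$, we get
\[
\kappa=\frac{(N-1)(N-2)}{2N^2}\int_0^N\Big(1-\frac tN\Big)^{N-3}\operatorname{dist}\big(t,\{Nq_r\}\big)^2\,dt .
\]
Suppose that $\log N=o(n)$, and let $\vartheta=\sqrt{8\log N/n}$. By \eqref{tail} in dimension $n-1$, if $Nq_r$ stays in a compact subset of $(0,\infty)$, then $\frac n2-r\sim\sqrt{(n\log N)/2}$ and $\ell_r/q_r\sim\vartheta$. So the spacing of the grid $\{Nq_r\}$ near $t$ is $(1+o(1))\vartheta t$, locally uniformly. It is at most $C\vartheta(1+t)$ everywhere, because $\ell_r$ increases up to the median and $\ell_r/q_r$ decreases by log-concavity. The mean squared distance to the grid over one interval is $\frac1{12}$ of its squared length. Hence
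\[
\kappa\sim\frac{\vartheta^2}{24}\int_0^\infty t^2e^{-t}dt=\frac{2\log N}{3n}.
\]
If instead $n^{-1}\log N$ has a positive limit, then by \eqref{tail} the ratio of consecutive grid points near $t=1$ tends to a number greater than $1$, and $\kappa$ stays away from $0$. The lower bound follows by passing to subsequences.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:parity}]
Let $\sigma_i=\chi(X_i)$ and $d_i=d(x,X_i)$, and put
\[
Z=\sum_i\sigma_iV_i=\int\chi(x)(-1)^{u(x)}d\mu(x),\qquad\text{so that}\qquad 2\Pi=Z-\frac1N\sum_i\sigma_i .
\]
Translating the sample by $z$ multiplies $Z$ by $\chi(z)$. Hence $\E[Z\mid X_1]=\zeta\sigma_1$, where $\zeta=\E[(-1)^{u(x)+d_1}]$. Let $u'=\min_{j\ge2}d_j$. Subtracting $\E[(-1)^{u'+d_1}]=0$ and using Pascal's rule, we find
\[
\zeta=2\,\PP(d_1\le u',\ u'-d_1\text{ is odd})=\E[q_{u'-1}]=\sum_r\ell_r(1-p_r)^{N-1}=\frac{1-\kappa}N .
\]
Therefore $2\Pi=-\frac\kappa N\sum_i\sigma_i+Z'$, where $Z'$ is the sum of the terms of order at least two in the Hoeffding decomposition of $Z$.

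Let $\E_i$ denote integration over $X_i$. Then $\E[Z'^2]\le\binom N2\E[((1-\E_1)(1-\E_2)Z)^2]$. The projection $(1-\E_1)(1-\E_2)$ annihilates every function that omits $X_1$ or $X_2$. With $u''=u''(x)=\min_{j\ge3}d_j$, we may thus replace $(-1)^u$ in the formula for $Z$ by
\[
(-1)^u-(-1)^{u''\wedge d_1}-(-1)^{u''\wedge d_2}+(-1)^{u''},
\]
which vanishes unless $d_1,d_2<u''$. It follows that $\E[Z'^2]\le CN^2\E[a^2]$, where $a=\mu\{x:d_1,d_2<u''\}$.

Write $B(x,r)$ for the ball of radius $r$ about $x$. Integrating out $X_1,X_2$ and then enlarging the smaller of the two radii, we get
\[
\E[a^2]=\E\iint\mu\big(B(x,u''(x)-1)\cap B(y,u''(y)-1)\big)^2d\mu(x)\,d\mu(y)\le2\,\E\big[Q(p_{u''-1})\big].
\]
The number $p_{u''-1}$ is at most the minimum of $N-2$ independent uniform ranks. By \eqref{QG} and Lemma \ref{lem:G},
\[
\E[a^2]\le2N\int_0^1(1-s)^{N-3}Q(s)\,ds\le C\big(N^{-4}+n^{-1}N^{-3.9}\big).
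\]
Since $\E|\sum_i\sigma_i|\sim\sqrt{2N/\pi}$, Lemma \ref{lem:dual} now gives
\[
\E[\W]-\Psi(n,N)=(1+o(1))\frac\kappa{\sqrt{2\pi N}}+O\big(N^{-1}+n^{-1/2}N^{-0.8}\big).
\]
For $N\ge n^2$ the last term is $O(n^{-1}N^{-1/2})$, which is $o(\kappa/\sqrt N)$ by Lemma \ref{lem:kappa}.
\end{proof}

\subsection{Optimality of the uniform error}
We prove the last assertion of Theorem \ref{thm:main}. Let $N=3$. Taking $w=(0,0,-1)$ in the inequality $F(w)\le\W$ gives
\[
\W-D\ge\tfrac13-\mu\{x:\ \langle x,X_1-X_3\rangle\le0,\ \langle x,X_2-X_3\rangle\le0\}.
\]
Put $\rho_{ij}=\langle X_i,X_j\rangle/n$. For uniform $x$, the two linear forms above have correlation
\[
\varrho=\frac{1+\rho_{12}-\rho_{13}-\rho_{23}}{2\sqrt{(1-\rho_{13})(1-\rho_{23})}} .
\]
If all $|\rho_{ij}|\le\frac1{10}$, the Berry--Esseen theorem for convex sets \cite{Ben} shows that the measure above is within $Cn^{-1/2}$ of the Gaussian orthant probability $\frac14+\frac1{2\pi}\arcsin\varrho$. This probability equals $\frac13$ at $\varrho=\frac12$.

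The vector $\sqrt n(\rho_{12},\rho_{13},\rho_{23})$ converges in law to a standard Gaussian vector. So for each fixed $K$, it lies in $[-2K,-K]\times[-1,1]^2$ with probability bounded away from $0$ for large $n$. If $K$ is large, then $\W-D\ge n^{-1/2}$ on this event. Since $\W\ge D$ always, $\E[\W]-\Psi(n,3)\ge\gamma n^{-1/2}$ for large $n$. \qed

\section{Conclusion}
For every sample size, the expected matching cost on the Boolean cube is given by two simple obstructions, the distance to the nearest sample and the total variation distance, up to an error that vanishes with the dimension. For $n^2\le N\le e^{\lambda_0n}$, the leading correction is the cost of balancing the two parity classes.

We have not tried to optimize $\lambda_0$. The inequality $\W\ge D+|\Pi|$ holds for every $N$, but for larger samples, clusters of nearby points may cost more than parity does. The exact order of $\E[\W]-\Psi(n,N)$ for $N>e^{\lambda_0n}$ is left open.

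\end{document}
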